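# FedDYAD: A Dyadic Gradient Method with Optimal Round Complexity for Every Modulus of Client Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedPAGE (Zhao, Li and Richtárik, 2021) finds an $\epsilon$-stationary point of an average of $N$ smooth client losses in $O(\frac{\sqrt N+S}{S\epsilon^2})$ rounds, using $S$ clients per round. We drop the smoothness of the clients. We assume only that the average is $L$-smooth and that the standard deviation of $\nabla f_i(x)-\nabla f_i(y)$ across clients is at most $\omega(\|x-y\|)$, for an arbitrary concave modulus $\omega$.

1) In the nonconvex setting with initial gap $\Delta$, the optimal number of rounds is
$$\Theta\Big(\frac NS+\frac{L\Delta}{\epsilon^2}\cdot\frac{\mathcal I^2+S}{S}\Big),\qquad \mathcal I=\int_1^\infty\min\Big\{\frac{\omega(t\epsilon/L)}{\epsilon},\sqrt N\Big\}\frac{dt}{t^{3/2}}.$$
This holds up to absolute constants, for every $\omega$, among all randomized algorithms that use $O(1)$ gradient evaluations per contacted client. The assumptions of FedPAGE give $\mathcal I^2\le16\sqrt N$. On simple smooth instances our bound is polynomially smaller than those of FedPAGE and its later refinements.

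2) In the convex setting we obtain an accelerated bound for every $\omega$, with a matching lower bound for zero-respecting algorithms.

## 1 Introduction

A federated learning server trains one model on data held by many clients, and it can reach only a few of them at a time. The main cost is the number of communication rounds. FedAvg (McMahan et al., 2017) and SCAFFOLD (Karimireddy et al., 2020) address this cost with local steps and control variates. FedPAGE (Zhao et al., 2021) improves their guarantees using the recursive estimator of PAGE (Li et al., 2021).

The factor $\sqrt N$ in the nonconvex bound of FedPAGE is now known to be necessary in the gradient oracle model when the clients are described by one Lipschitz constant (Peng et al., 2026). But a Lipschitz constant records only how the clients differ over infinitesimal distances. If their losses bend sharply in different places, that constant is large, although the average is smooth and gradient differences over moderate distances have small variance. A bound on the gradient variance has the opposite weakness, since it ignores distance altogether.

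We describe the clients at all distances through a modulus $\omega$, and determine how the number of rounds depends on it.

**Table 1.** Communication rounds when the initial gap and distance equal 1. An additive $N/S$ is omitted. The quantities $\mathcal I$ and $T_\omega$ are defined in (3) and (4).

| Algorithm | Convex setting | Nonconvex setting | Assumption |
|---|---|---|---|
| (Accelerated) minibatch SGD (Lan, 2012; Ghadimi and Lan, 2013) | $\sqrt{\frac L\epsilon}+\frac{\zeta^2}{S\epsilon^2}$ | $\frac L{\epsilon^2}+\frac{L\zeta^2}{S\epsilon^4}$ | gradient variance $\zeta^2$ |
| FedPAGE (Zhao et al., 2021) | $\frac{N^{3/4}L}{S\epsilon}$ for $S\le\sqrt N$ | $\frac L{\epsilon^2}+\frac{L\sqrt N}{S\epsilon^2}$ | $L$-smooth clients |
| Katyusha X (Allen-Zhu, 2018) | $\big(\sqrt{\frac NS}+\frac{N^{3/4}}S\big)\sqrt{\frac L\epsilon}$ | – | $L$-smooth clients |
| PAGE (Tyurin et al., 2022) | – | $\frac L{\epsilon^2}+\frac{\delta\sqrt N}{S\epsilon^2}$ | $\omega(r)=\delta r$ |
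| **This paper** | $\sqrt{\frac L\epsilon}+\frac NS\min\big\{T_\omega,\sqrt{\frac L\epsilon}\big\}$ | $\frac L{\epsilon^2}+\frac{L\mathcal I^2}{S\epsilon^2}$ | **any $\omega$** |

### 1.1 Our contributions

1. We strengthen the nonconvex theorem of FedPAGE (their Theorem 4.2). Under a weaker assumption, our method FedDYAD replaces $\sqrt N$ by $\mathcal I^2$ (Theorems 4.1 and 4.3). Section 6 gives smooth instances on which it needs $O(N^{3/2}\log^2N)$ client contacts, while every earlier bound in Table 1 is at least of order $N^2$.

2. Our main technical result is a matching lower bound for every modulus (Theorem 4.2). For $\omega(r)=Hr^\nu$ the complexity has a phase transition at $\nu=1/2$, where a squared logarithm is necessary and sufficient.

3. For a convex average of possibly nonconvex losses, we give matching upper and lower bounds for every modulus (Theorems 5.1 and 5.2). This lower bound is for zero-respecting algorithms.

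### 1.2 Related works

**Upper bounds.** Recursive gradient estimators originate in SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Tyurin et al. (2022) analyze PAGE under the linear modulus $\omega(r)=\delta r$. Lin et al. (2023), Jiang et al. (2025) and Wang (2026) combine the same condition with local computation.

Our algorithms are built from known parts. Nested estimators are due to Zhou et al. (2018), and the binary-tree form appears in private optimization (Asi et al., 2021; Arora et al., 2023). The cohort sizes follow multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The local correction is that of DANE (Shamir et al., 2014). Our convex method follows Katyusha X in treating an epoch as one long gradient step. It also uses dual averaging (Nesterov, 2009) and handles a nonlinear modulus as an additive error, as Devolder et al. (2014) do. The new part is the rates in terms of $\omega$.

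**Lower bounds.** Chain constructions for stationary points are due to Carmon et al. (2020). Arjevani et al. (2023) treat stochastic oracles with bounded variance, with and without mean-square smoothness. Zhou and Gu (2019) treat average-smooth finite sums. The closest result is that of Peng et al. (2026), who spread each hidden direction weakly over all components and settle the case $\omega(r)=Lr$.

These constructions hide information at one length scale. Matching $\mathcal I^2$ requires many scales at once, together with a proof that one query cannot serve many of them. Our change of measure for adaptive Gaussian queries is in the style of Simchowitz et al. (2018). Our bounds for unlimited local steps combine the alternating links of Arjevani and Shamir (2015), the hidden link holders of Wang (2026), and a cutoff similar to that of Arjevani et al. (2023).

## 2 Setup and Notation

We consider
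$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where $N\ge2$ and client $i$ holds the differentiable function $f_i$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Smooth average).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Modulus of client variation).** For a known concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ and all $x,y$,
$$\frac1N\sum_{i=1}^N\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\omega(\|x-y\|)^2 .$$

Concavity implies that $\omega(r)/r$ is nonincreasing. The individual and average smoothness assumptions of Zhao et al. (2021) each imply both assumptions with $\omega(r)=Lr$. Gradient variance at most $\zeta^2$ gives $\omega\equiv2\zeta$.

Let $\mathrm{Diff}_b(x,y)$ be the average of $\nabla f_i(x)-\nabla f_i(y)$ over a fresh uniformly random set of $b$ clients. It is unbiased, it is exact for $b=N$, and
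$$\mathbb E\|\mathrm{Diff}_b(x,y)-\nabla f(x)+\nabla f(y)\|^2\le\omega(\|x-y\|)^2/b.\tag{2}$$

In the **nonconvex setting**, $f(x^0)-\inf f\le\Delta$ and the error of a point is $\|\nabla f(x)\|$. We assume $\epsilon^2\le cL\Delta$ for a small $c$, and define
$$w(t):=\min\Big\{\frac{\omega(t\epsilon/L)}\epsilon,\sqrt N\Big\},\qquad \mathcal I:=\int_1^\infty\frac{w(t)}{t^{3/2}}\,dt.\tag{3}$$

In the **convex setting**, $f$ is convex with a minimizer within distance $D$ of $x^0$, and the error is $f(x)-\min f$. The $f_i$ may be nonconvex. We assume $\epsilon\le cLD^2$ for a small $c$, and define
$$T_L:=\big\lceil\sqrt{LD^2/\epsilon}\,\big\rceil,\qquad T_\omega:=\min\big\{T\in\{1,2,\dots\}:\ D\,\omega(DT^{-3/2})\le\epsilon\sqrt{NT}\big\}.\tag{4}$$

**Communication model.** In one round the server contacts at most $S\le N$ clients. Each evaluates $(f_i,\nabla f_i)$ exactly at up to $Q$ adaptively chosen points. Messages and randomization are unrestricted. A pass over all clients costs $\lceil N/S\rceil$ rounds, so FedPAGE also pays an additive $N/S$ for its initial pass.

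An algorithm *solves a setting in $R$ rounds* if, in every dimension and on every instance, its expected error is at most $\epsilon$ and its expected number of rounds is at most $R$. In lower bounds we take $x^0=0$. An algorithm is *zero-respecting* if its queries and output use only coordinates that were nonzero in an available gradient. A gradient is available if it comes from an earlier round or from the querying client's own earlier local steps.

## 3 The FedDYAD Algorithm

> **Algorithm 1: FedDYAD.** Input: $x^0$, radius $h$, horizon $T$, cohort sizes $b_0,b_1,\dots$, local steps $K$.
>
> For $t=0,\dots,T-1$:
> 1. If $t\ge1$, let $2^j$ be the largest power of two dividing $t$.
> 2. If $t=0$ or $b_j\ge N$, set $g^t=\nabla f(x^t)$. Otherwise set $g^t=g^{t-2^j}+\mathrm{Diff}_{b_j}(x^t,x^{t-2^j})$.
> 3. Set $y_0^t=x^t$. For $k=0,\dots,K-1$, client 1 computes
> $$v_k^t=g^t+\nabla f_1(y_k^t)-\nabla f_1(x^t),\qquad y_{k+1}^t=y_k^t-\frac hK\frac{v_k^t}{\|v_k^t\|}\quad(0/0:=0).$$
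> 4. Set $x^{t+1}=y_K^t$.
>
> Output $y_k^t$ for uniformly random $t<T$ and $k<K$.

Cohorts larger than $S$ are split over several rounds. For $K=1$ the server performs step 3 itself. Clients keep no state, and the server stores $O(\log T)$ vectors.

The estimate $g^t$ is linked to an exact gradient by at most one difference at each scale $2^jh$. Scale $j$ contributes variance $\omega(2^jh)^2/b_j$ and costs about $2^{-j}b_j$ contacts per iteration. Minimizing the cost at total variance $\epsilon^2/64$ leads to
$$c_j:=2^{-j/2}w(2^j),\qquad A:=\sum_{j\ge0}c_j,\qquad b_j:=1+\lfloor64A\,2^jc_j\rfloor.\tag{5}$$
The cost per iteration is then $O(1+A^2)$, and $A$ is within a factor 2 of $\mathcal I$.

## 4 FedDYAD in Nonconvex Setting

We first settle the complexity without local steps, and then ask what local steps can add.

### 4.1 FedDYAD with local step $K=1$

**Theorem 4.1 (Convergence in nonconvex setting).** Let Assumptions 1 and 2 hold. Take $K=1$, $h=\epsilon/L$, $T=\lceil4L\Delta/\epsilon^2\rceil$ and the cohort sizes (5). Then FedDYAD uses $Q=2$ and returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ in
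$$R=O\Big(\frac NS+\frac{L\Delta}{\epsilon^2}\cdot\frac{\mathcal I^2+S}S\Big)\quad\text{rounds.}$$

**Theorem 4.2 (Optimality for every modulus).** For every $\omega$, $N$, $S$ and $Q$, any randomized algorithm that solves the nonconvex setting in $R$ rounds has
$$R=\Omega\Big(\frac NS+\frac{L\Delta}{Q\epsilon^2}\cdot\frac{\mathcal I^2+S}S\Big).$$
This remains true if every single summand in Assumption 2 is required to be at most $\omega(\|x-y\|)^2$.

For $\omega(r)=Lr$ we have $w(t)=\min\{t,\sqrt N\}$ and $\mathcal I\le4N^{1/4}$, which gives the rate of FedPAGE. The moduli $\delta r$ and $2\zeta$ give the PAGE and SGD rates in Table 1. If $\omega(\epsilon/L)\ge\epsilon\sqrt N$, then $\mathcal I^2=4N$ and full gradient descent is optimal. Otherwise, integrating (3) for $\omega(r)=Hr^\nu$ gives Table 2.

**Table 2.** The sampling term for Hölder moduli, up to constants depending on $\nu$.

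| Exponent | $L\mathcal I^2/\epsilon^2$ |
|---|---|
| $0\le\nu<1/2$ | $H^2L^{1-2\nu}\,\epsilon^{-(4-2\nu)}$ |
| $\nu=1/2$ | $H^2\epsilon^{-3}\,\big(2+\log(NL\epsilon/H^2)\big)^2$ |
| $1/2<\nu\le1$ | $H^{1/\nu}N^{1-1/(2\nu)}\,\epsilon^{-(1+1/\nu)}$ |

Below $\nu=1/2$, the number of clients enters only through the initial pass.

The hard instance of Theorem 4.2 has a clock coordinate and hidden directions, called *keys*, that are renewed at many scales as the clock advances. Each link of a chain opens only when most of the current keys, by weight, are presented. Clients see the keys through Gaussian noise at all scales. Coarse noise masks an isolated query, and fine noise masks the difference of two nearby queries. As a result, a query gives useful information about only $O(1)$ scales on average (Lemma B.4).

### 4.2 FedDYAD with general local steps $K\ge1$

Local steps help when one client resembles the average.

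**Theorem 4.3.** Let Assumptions 1 and 2 hold, and let $\nabla(f_1-f)$ be $\delta_1$-Lipschitz. For any $K\ge1$, the error and round bounds of Theorem 4.1 hold with $L$ replaced by $L/K+4\delta_1$ everywhere, including in (3) and in the parameters.

For $\omega(r)=\delta r$ and large $K$, this gives $O(\frac NS+(\delta_1+\frac{\sqrt N\delta}S)\frac\Delta{\epsilon^2})$ rounds, as obtained by Jiang et al. (2025). Without such a client, local steps can barely reduce the sampling term.

**Theorem 4.4.** Let $\mathcal I_\infty:=\max_{t\ge1}w(t)/\sqrt t$, and suppose $\mathcal I_\infty$ exceeds a sufficiently large absolute constant. For every $Q$, any zero-respecting algorithm that solves the nonconvex setting in $R$ rounds has
$$R=\Omega\Big(\frac NS+\frac{L\Delta}{\epsilon^2}\cdot\frac{\mathcal I_\infty^2}S\Big).$$
Moreover, $\mathcal I\le(2+\log N)\,\mathcal I_\infty$.

For Hölder moduli with $\nu\ne1/2$, the quantities $\mathcal I$ and $\mathcal I_\infty$ have the same order.

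## 5 An Accelerated Method in Convex Setting

Under convexity, sampling errors can be averaged over iterations, and two scales suffice. We use procedures that take a point $p$ and a gradient estimate $g$, and return a point and a direction. The basic one is $\mathrm{Step}_\lambda(p,g):=(p-2\lambda g,\ g)$. Algorithm 2 turns a procedure $\mathcal P$ into one with a longer effective step.

> **Algorithm 2: $\mathrm{Acc}[\mathcal P,\lambda,M,b]$.** Input: $(p,g)$. Set $y_0=p$, $s_0=0$ and $A_k=k(k+1)/2$.
>
> For $k=1,\dots,M$:
> 1. $z_k=p-\lambda(1-\frac k{2M})s_{k-1}$ and $x_k=(A_{k-1}y_{k-1}+kz_k)/A_k$.
> 2. $g_k=g+\mathrm{Diff}_b(x_k,p)$.
> 3. $(y_k,v_k)=\mathcal P(x_k,g_k)$ and $s_k=s_{k-1}+kv_k$.
>
> Return $(y_M,\ s_M/A_M)$.

If $T_\omega>T_L$, we run Nesterov's method with full gradients. Otherwise we set
$$T=\max\{64,T_\omega\},\quad \Lambda=\frac{3D^2}{\epsilon T^2},\quad M=\Big\lceil\max\Big\{\frac{9\cdot2^{15}N}S,\sqrt{32\Lambda L}\Big\}\Big\rceil,\quad \lambda=\frac{8\Lambda}{M(M+1)}.\tag{6}$$
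With $\mathcal P=\mathrm{Acc}[\mathrm{Step}_\lambda,\lambda,M,S]$, we output the point returned by $\mathrm{Acc}[\mathcal P,\Lambda,T,N]$ on input $(x^0,\nabla f(x^0))$.

**Theorem 5.1 (Convergence in convex setting).** Under Assumptions 1 and 2, this method uses $Q=2$ and solves the convex setting in
$$R=O\Big(T_L+\frac NS\min\{T_\omega,T_L\}\Big)\quad\text{rounds.}$$

**Theorem 5.2.** For every $\omega$ and $Q$, any zero-respecting algorithm that solves the convex setting in $R$ rounds has
$$R=\Omega\Big(\frac{T_L}Q+\frac NS\min\{T_\omega,T_L\}\Big).$$

For $\omega(r)=Hr^\nu$, Theorem 5.1 gives
$$R=O\Big(\frac NS+\sqrt{\frac{LD^2}\epsilon}+\frac{N^{3\nu/(1+3\nu)}}S\Big(\frac{HD^{1+\nu}}\epsilon\Big)^{2/(1+3\nu)}\Big).$$
The last term is that of SGD at $\nu=0$. At $\nu=1$ and $H=L$ it is $\frac{N^{3/4}}S\sqrt{LD^2/\epsilon}$, as for Katyusha X, whereas FedPAGE scales as $1/\epsilon$.

## 6 A Separating Example

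Let $F$ be any 1-smooth function bounded below. Let $\phi\ge0$ be a smoothed hinge loss with $\phi'(u)=\min\{1,\max\{0,Nu\}\}$, and put
$$f_i(x)=F(x)+\phi(x_1-i/N).$$
Every client is smooth, so this is an instance of the FedPAGE setting.

The average of $\phi'(u-i/N)$ over $i$ is $\min\{1,\max\{0,u-1/N\}\}$, so $L=2$. For $u>v$, the differences $\phi'(u-i/N)-\phi'(v-i/N)$ lie in $[0,1]$ and have mean at most $u-v$. Their mean square is therefore at most $u-v$, and $\omega(r)=\sqrt r$ is valid. On each interval $(i/N,(i+1)/N)$ exactly one of the derivatives has slope $N$. Hence any linear modulus has $\delta\ge\sqrt{N-1}$. The gradient variance is of constant order.

We compare the guarantees for $S=1$ and $\Delta,D=\Theta(1)$.

- At $\epsilon=N^{-1/2}$, the best earlier nonconvex bound in Table 1 has order $N^2$. Theorem 4.1 gives $O(N^{3/2}\log^2N)$.
- For convex $F$ and $\epsilon=N^{-2/3}$, SGD and full-gradient acceleration give order $N^{4/3}$, as does the rate $N^{3/4}\sqrt{\delta/\epsilon}$. Theorem 5.1 gives $O(N^{17/15})$.

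## 7 Conclusion

The factor $\sqrt N$ of FedPAGE is one value of $\mathcal I^2$, and this quantity determines the nonconvex round complexity for every modulus of client variation. In the convex setting the corresponding quantity is $T_\omega$.

The constant-factor characterizations require $O(1)$ gradient evaluations per contact. With unlimited local steps, our lower bounds cover zero-respecting algorithms and concern only the sampling term. In the nonconvex case they leave a factor $O(\log^2N)$. Our methods assume exact local gradients and a known modulus.

## References

- Z. Allen-Zhu (2018). Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Y. Arjevani, O. Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
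- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- H. Asi, V. Feldman, T. Koren, K. Talwar (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. *ICML*.
- O. Devolder, F. Glineur, Y. Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146.
- C. Fang, C. J. Li, Z. Lin, T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- S. Ghadimi, G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23.
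- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- S. Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- X. Jiang, A. Rodomanov, S. Stich (2025). Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- G. Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.* 133.
- Z. Li, H. Bao, X. Zhang, P. Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
- D. Lin, Y. Han, H. Ye, Z. Zhang (2023). Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
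- Y. Nesterov (2009). Primal-dual subgradient methods for convex problems. *Math. Program.* 120.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Y. Peng, Z. Tang, W. Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- O. Shamir, N. Srebro, T. Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik (2022). Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275.
- R. Wang (2026). Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.
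- H. Zhao, Z. Li, P. Richtárik (2021). FedPAGE: A fast local stochastic gradient method for communication-efficient federated learning. arXiv:2108.04755.
- D. Zhou, Q. Gu (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.
- D. Zhou, P. Xu, Q. Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

# Appendices

## A Technical Lemmas

Fix a smooth function $\Gamma$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. Put $\chi(\rho):=\Gamma(3-\rho)$, so that $\chi=1$ for $\rho\le2$ and $\chi=0$ for $\rho\ge3$.

In all lower bounds we stop the algorithm after $4R$ rounds, with output 0 if it has not finished. A run *succeeds* if its output has error at most $4\epsilon$. By Markov's inequality, it succeeds with probability at least $1/2$ on every admissible instance.

**Lemma A.1.** $\mathcal I\le A\le2\mathcal I$.

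*Proof.* On $[2^j,2^{j+1}]$ we have $w(2^j)\le w(t)\le t2^{-j}w(2^j)$. This interval therefore contributes between $(2-\sqrt2)c_j$ and $2(\sqrt2-1)c_j$ to $\mathcal I$. ∎

**Lemma A.2.** In both settings and for every $Q$, we have $R\ge N/(32S)$.

*Proof.* Choose a client $i^*$ uniformly, and choose $v$ uniformly from $\{\pm\beta e_1,\pm\beta e_2\}$. Let $f_i(x)=\frac L2\|x\|^2-N\mathbf 1\{i=i^*\}\langle v,x\rangle$. Every summand in Assumption 2 is zero. Take $\beta=6\epsilon$ in the nonconvex setting and $\beta=LD$ in the convex setting. The instance is admissible, and no point has error at most $4\epsilon$ for two values of $v$.

If $4RS\le N/8$, client $i^*$ is contacted with probability at most $1/8$. When it is not contacted, the output does not depend on $v$. The success probability is then at most $1/8+1/4<1/2$. ∎

**Lemma A.3 (Hiding the links of a chain).** Let $\varphi(0)=0$, with $\varphi,\varphi',\varphi''$ bounded by an absolute constant. Fix a number $x_0$, and let the differentiable function $F:\mathbb R^T\to\mathbb R$ satisfy $\partial_tF(x)=\varphi(x_{t-1})$ whenever $x_t=\dots=x_T=0$. There is an absolute constant $C_0\ge1$ with the following property.

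Suppose that $1\le n\le N/2$ is an integer, $g,\rho>0$, and $C_0g\sqrt n\le\omega(\rho)$. Then $f(x)=g\rho F(x/\rho)$ has a random decomposition (1), satisfying Assumption 2, on which any zero-respecting algorithm with at most $nT/16$ contacts outputs a point with $x_T\neq0$ with probability at most $1/4$.

*Proof.* We construct the decomposition for $g=\rho=1$ and then rescale. Take $2n$ disjoint groups of $\lfloor N/(2n)\rfloor$ clients. Independently for each $t$, choose $G_t$ uniformly from the first $n$ groups if $t$ is odd, and from the last $n$ if $t$ is even. Define
$$z_{i,t}=\frac N{|G_t|}\mathbf 1\{i\in G_t\},\quad m_t=\varphi(x_{t-1})x_t,\quad \chi_t=\chi(\|x_{\ge t}\|),\quad f_i=F+\sum_t(z_{i,t}-1)m_t\chi_t.$$
The average of the $f_i$ is $F$.

*The modulus.* We claim that $\sum_t\varsigma_tm_t\chi_t$ has gradient and Hessian bounded by $C$ for all signs $\varsigma_t$. Near a given point, only indices with $\|x_{\ge t}\|\le4$ contribute. Over these indices, $\sum|m_t|\le C$ and $\sum\|\nabla m_t\|^2\le C$, because $|\varphi(a)|\le C\min\{1,|a|\}$. Each such $m_t$ has bounded Hessian and involves only two adjacent coordinates, and each $\chi_t$ has bounded gradient and Hessian. This bounds every term of the product rule except the mixed Hessian term. That term is bounded because $\sum|\langle\nabla m_t,u\rangle|\le C\|u\|$ by Cauchy–Schwarz.

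Let $\delta_t=\nabla(m_t\chi_t)(x)-\nabla(m_t\chi_t)(y)$. The variance in Assumption 2 is at most
$$\frac1N\sum_i\Big\|\sum_tz_{i,t}\delta_t\Big\|^2\le4n\sum_G\Big\|\sum_{t:G_t=G}\delta_t\Big\|^2\le C_0^2\,n\min\{1,\|x-y\|\}^2.$$
The last step applies the claim with an independent random sign for each group. After rescaling, Assumption 2 follows from $\omega(r)\ge\omega(\rho)\min\{1,r/\rho\}$.

*Progress.* If $x_{\ge t}=0$, then $\partial_tf_i(x)=z_{i,t}\varphi(x_{t-1})$, all later partial derivatives vanish, and the answer does not depend on $z_{i,t'}$ for $t'>t$. Call the largest index of a nonzero gradient coordinate seen so far the *progress*. No client belongs to both $G_t$ and $G_{t+1}$. So a round that starts at progress $t-1$ ends at progress at most $t$, and it advances only if it contacts $G_t$.

Let $X_t$ count the contacts in rounds that start at progress $t-1$, with $X_t=\infty$ if progress $t$ is never reached. Given the random seed and $G_1,\dots,G_{t-1}$, these contacts follow a fixed sequence up to and including the round that meets $G_t$. Hence $\mathbb P(X_t\le n/8)\le1/8$. Reaching progress $T$ within $nT/16$ contacts requires $X_t\le n/8$ for at least $T/2$ indices. By Markov's inequality this has probability at most $1/4$. ∎

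## B Missing Proofs in Section 4

### B.1 Proof of Theorems 4.1 and 4.3

Let $L'=L$ for Theorem 4.1 and $L'=L/K+4\delta_1$ for Theorem 4.3. Define $w$, $h$, $T$ and $b_j$ using $L'$, and put $e^t=g^t-\nabla f(x^t)$.

Since $A\ge c_j$, we have $b_j>64w(2^j)^2$. Thus $b_j<N$ implies $w(2^j)<\sqrt N$, and so $\omega(2^jh)=\epsilon w(2^j)$. The new sampling error at time $t$ has conditional mean zero, and $\|x^t-x^{t-2^j}\|\le2^jh$. By (2) and (5),
$$\mathbb E\|e^t\|^2\le\mathbb E\|e^{t-2^j}\|^2+\frac{\epsilon^2c_j}{64A},$$
where the last term is absent if $\omega\equiv0$. Along $t,\ t-2^j,\dots$ the level $j$ strictly increases until an exact gradient is reached. Therefore $\mathbb E\|e^t\|^2\le\epsilon^2/64$.

As in Cutkosky and Mehta (2020), we use $\langle a,v/\|v\|\rangle\ge\|a\|-2\|v-a\|$. We have $\|v_k^t-\nabla f(y_k^t)\|\le\|e^t\|+\delta_1h$, and the second term is absent when $K=1$. Smoothness gives
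$$\|\nabla f(y_k^t)\|\le\frac Kh\big(f(y_k^t)-f(y_{k+1}^t)\big)+2\|e^t\|+\frac{L'h}2.$$
Averaging over $t$ and $k$ yields $\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{Th}+\frac\epsilon4+\frac\epsilon2\le\epsilon$.

At most $(T-1)2^{-j}$ iterations have level $j$. The cohorts after the first therefore have total size at most $(T-1)(1+64A^2)$. Rounding and step 3 add at most two rounds per iteration. Lemma A.1 completes the proof. ∎

### B.2 Proof of Theorem 4.2

We build a normalized instance with $T$ links and rescale it at the end. The construction uses small absolute constants $\kappa,\tau\in(0,1]$ and a large absolute integer $j_0$. The constants in Lemma B.2 do not depend on them.

#### Choice of scales

**Lemma B.1.** If $\omega\not\equiv0$, there are powers of two $2^{j_0}\le r_1<\dots<r_G$ such that the numbers $\sigma_n:=w(r_n)$ satisfy
$$\sigma_{n+1}\ge4\sigma_n,\qquad\frac{\sigma_{n+1}}{r_{n+1}}\le\frac{\sigma_n}{4r_n},\qquad\Sigma:=\sum_n\frac{\sigma_n}{\sqrt{r_n}}\ge c\,2^{-j_0/2}\,\mathcal I.\tag{7}$$

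*Proof.* Consider only indices at least $j_0$. Their $c_j$ sum to at least $2^{-j_0/2}A$, because $w$ is nondecreasing. Call $j$ *dominant* if $c_l\le2^{|l-j|/4}c_j$ for all $l\ge j_0$. For any $l$, an index $j$ maximizing $2^{-|j-l|/4}c_j$ is dominant by the triangle inequality, and $c_l\le2^{-|j-l|/4}c_j$. So the dominant indices carry a constant fraction of the sum.

Keep their best residue class modulo 8, and then a finite subset carrying half of its sum. Two retained indices $j<j'$ satisfy $j'-j\ge8$ and $2^{-(j'-j)/4}\le c_{j'}/c_j\le2^{(j'-j)/4}$. This gives (7). ∎

From (7) we get $r_{n+1}\ge16r_n$. Summing two geometric series also gives
$$\sum_l\sigma_l\le\tfrac43\sqrt N,\qquad\sum_l\sigma_l\min\{1,r/r_l\}\le3w(r)\quad\text{for all }r\ge0.\tag{8}$$
Define weights $a_n>0$ by $a_n^2=\sigma_n/(\Sigma\sqrt{r_n})$, so that $\sum_na_n^2=1$. If $\omega\equiv0$, take $G=1$, $r_1=2^{j_0}$, $a_1=1$ and $\sigma_1=0$. In that case Lemma B.4 and Lemma B.5(b) are not needed.

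#### The instance

Let $B$ be the quadratic B-spline supported on $[0,3]$. It is nonnegative, $B'$ is Lipschitz, $|B'|\le1$, $B\ge1/2$ on $[1,2]$, and its integer translates sum to 1. Every $C^1$ piecewise quadratic function $q$ with knots in $r\mathbb Z$ has the expansion
$$q(s)=\sum_k\Big[q((k+1)r)+\frac r2q'((k+1)r)\Big]B(s/r-k).\tag{9}$$

Let $\mathcal B=\{(l,k):l\in[G],\ k\in\mathbb Z,\ |k|\le T+10r_G\}$, and put
$$\psi_{l,k}(s,\rho)=B(s/r_l-k)\,\chi(\rho/r_l).$$
For $t\in[T]$ let $\alpha(n,t)=(n,\lfloor(t-1)/r_n\rfloor-1)$. The spline with this index is at least $1/2$ on $[t-1,t]$. Let $\mathcal K_n=\{\alpha(n,t):t\in[T]\}$. Each element of $\mathcal K_n$ arises from at most $r_n$ values of $t$.

The variable is $X=(s,x,y)$. Here $s\in\mathbb R$ is the clock, while $x=(x_1,\dots,x_G)$ and $y=(y_1,\dots,y_T)$ have blocks in $\mathbb R^m$. The dimension $m$ is chosen last. Draw independently:

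- uniformly random unit vectors $\theta_\alpha$ for $\alpha\in\bigcup_n\mathcal K_n$, the *keys*;
- uniformly random unit vectors $u_1,\dots,u_T$, the *tokens*;
- vectors $Z_{i,n,\beta}\sim\mathcal N(0,I_m/m)$ for $i\in[N]$, $n\in[G]$ and $\beta\in\mathcal B$.

With $\phi^n_{l,k}:=2^{-|l-n|}\sigma_l\psi_{l,k}$, define
$$\xi_{i,n}=a_n\sum_{\alpha\in\mathcal K_n}\psi_\alpha\theta_\alpha+\tau\sum_{\beta\in\mathcal B}\phi^n_\beta Z_{i,n,\beta},\qquad f_i(X)=V(X)-\sum_n\langle\xi_{i,n}(s,\|x\|),x_n\rangle.$$

The function $V$ is common to all clients. For $t\in[T]$, put
$$\lambda_t=\Gamma(2-4\|y_t-u_t\|),\qquad W_t=\sum_na_n^2\,\chi\Big(\frac{\|x_n\|}{a_n}\Big)\,\Gamma\Big(\frac{8\langle x_n,\theta_{\alpha(n,t)}\rangle}{a_n}-1\Big),$$
$$\pi_t=\lambda_{t+1}+\kappa\,\lambda_{t-1}\,\chi(|s-t|)\,\Gamma(4W_t-2).$$
Set $\lambda_t=1$ for $t\le0$ and $\lambda_t=0$ for $t>T$. Let $\lambda(\cdot)$ be the piecewise linear interpolation of $(\lambda_t)_{t\in\mathbb Z}$. Finally,
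$$V=\frac{\|x\|^2}2+\int_0^s(1-2\lambda(v))\,dv+\sum_{t=1}^T\Big[\frac{(\|y_t\|-1)_+^2}2-\lambda_t-\pi_te^{-\|y_t-u_t\|^2}\Big].$$

The integral moves the clock to the first missing token. The block $x$ then aligns with the current keys. This raises $W_t$, which switches on the force pulling $y_t$ toward $u_t$.

Let $\mathcal E$ be the event that all $\|Z_{i,n,\beta}\|\le2$, all $\|\frac1N\sum_iZ_{i,n,\beta}\|\le2/\sqrt N$, and distinct keys have inner products at most $1/8$ in absolute value. The number of these conditions does not depend on $m$, so $\mathbb P(\mathcal E)\to1$ as $m\to\infty$.

Write $\bar\xi=(\frac1N\sum_i\xi_{i,n})_n$, and let $\xi^*=(a_n\sum_{\alpha\in\mathcal K_n}\psi_\alpha\theta_\alpha)_n$ be its noiseless part. On $\mathcal E$, (8) gives
$$\|\xi_n^*\|\le a_n,\qquad\|\bar\xi-\xi^*\|\le C\tau,\qquad\|\partial_s\bar\xi\|+\|\partial_\rho\bar\xi\|\le C/r_1.\tag{10}$$
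We take $\tau$ small enough that $\|\bar\xi\|\le2$.

#### Properties of the instance

**Lemma B.2.** On $\mathcal E$, the average $f$ is $C_1$-smooth for an absolute constant $C_1\ge1$, and $f(0)-\inf f\le7T$. For every client,
$$\|\nabla(f_i-f)(X)-\nabla(f_i-f)(X')\|\le C\tau\,w(\|X-X'\|).$$

*Proof.* For vectors $z_k$ of norm at most 1, the function $H(s,x)=\sum_k\psi_{l,k}(s,\|x\|)\langle z_k,x\rangle$ satisfies
$$\|\nabla H(X)-\nabla H(X')\|\le C\min\{1,\|X-X'\|/r_l\}.\tag{11}$$
For $r_l=1$ this holds because locally at most four terms are nonzero, each with a bounded Lipschitz gradient. The general case follows by scaling.

The noise part of $f_i$ is a sum over $l$ of such functions, with coefficient vectors of norm at most $C\tau\sigma_l$. So (8) and (11) give the last claim. Likewise $V-f$ is a sum of such functions with coefficient vectors of norm at most $C$, so it is $(C/r_1)$-smooth.

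The gradient of $W_t$ is bounded because $\sum a_n^2=1$. Its Hessian is block diagonal with bounded blocks. Each term of $V$ involves only adjacent blocks of $y$. Apart from $\|x\|^2/2$ and a $C$-smooth function of $s$ alone, only terms with $|s-t|\le3$ have nonzero derivatives in $s$ or $x$. Hence $V$ is $C$-smooth.

Finally, $f(0)\le0$. We have $\frac12\|x\|^2-\langle\bar\xi,x\rangle\ge-2$, the integral is at least $-(T+1)$, and each bracket is at least $-3$. ∎

**Lemma B.3.** For suitable absolute constants $\kappa$, $j_0$ and $\epsilon_0\in(0,1)$, and all sufficiently small $\tau$, the following holds on $\mathcal E$. If $\lambda_T(X)=0$, then $\|\nabla f(X)\|>\epsilon_0$.

*Proof.* Suppose $\lambda_T=0$ and $\|\nabla f\|\le\epsilon_0$. By (10),
$$\|\nabla_xf-(x-\bar\xi)\|+|\partial_sf-(1-2\lambda(s))|\le C(\kappa+\|x\|/r_1).$$
For small enough $\kappa$, $\tau$, $2^{-j_0}$ and $\epsilon_0$, this first gives $\|x\|\le3\le2r_1$, and then
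$$\|x-\xi^*\|\le\tfrac1{16},\qquad|1-2\lambda(s)|<0.8.\tag{12}$$
Fix $\kappa$ and $j_0$. Below we decrease only $\epsilon_0$.

Let $d_t=\|y_t-u_t\|$. As a function of $\lambda_t$, the function $V$ is affine with slope at most $-1$. So for $d_t>0$,
$$\epsilon_0\ge\Big\langle\nabla_{y_t}f,\frac{y_t-u_t}{d_t}\Big\rangle\ge\frac{(\|y_t\|-1)_+^2}{\|y_t\|+1}+4\Gamma'(2-4d_t)+2\pi_td_te^{-d_t^2}.$$
All three terms are nonnegative. For small $\epsilon_0$, the first forces $d_t\le3$ and the second forces $\lambda_t\notin[0.1,0.9]$. Both conclusions also hold if $d_t=0$.

Call $t\in[T]$ *low* if $\lambda_t<0.1$. A low index has $d_t\in[1/4,3]$, so the third term forces $\pi_t<\kappa/2$ for small $\epsilon_0$. In particular $\lambda_{t+1}<0.1$ as well. Let $t$ be the first low index, which exists because $\lambda_T=0$. All earlier $\lambda_{t'}$ exceed $0.9$ and all later ones are below $0.1$. By (12), $s\in(t-1,t)$.

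Also by (12), the blocks with $\|x_n-\xi_n^*\|>a_n/8$ have total weight $\sum a_n^2\le1/4$. Every other block satisfies $\|x_n\|\le2a_n$ and
$$\langle x_n,\theta_{\alpha(n,t)}\rangle\ge a_n\big(\tfrac12-\tfrac18-\tfrac18\big)=\tfrac{a_n}4.$$
Thus $W_t\ge3/4$ and $\pi_t\ge0.9\kappa$, a contradiction. ∎

#### What a query reveals

A query to client $i$ at $X$ depends on the matrix $Z_{i,n}=(Z_{i,n,\beta})_\beta$ only through its products with three vectors in $\mathbb R^{\mathcal B}$. These are $(\phi_\beta^n)_\beta$ and its two partial derivatives, evaluated at $(s,\|x\|)$. We call them *measurement vectors*. Let $\Pi_{i,n}$ be the orthogonal projection onto their span over all queries to client $i$.

**Lemma B.4.** For any $q$ queries to client $i$,
$$\sum_{n=1}^G\sum_{\alpha\in\mathcal K_n}\|\Pi_{i,n}e_\alpha\|^2\le Cq.$$

*Proof.* If $\sum_\beta v_\beta\phi_\beta^n$ agrees with $\phi_\alpha^n$ near every queried pair $(s,\rho)$, then $\Pi_{i,n}e_\alpha=\Pi_{i,n}v$. Hence $\|\Pi_{i,n}e_\alpha\|\le\|v\|$. We construct short vectors $v$ of this kind.

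Assume $q\ge1$. Let $P\subset\mathbb R$ consist of $s$ and $s+\rho$ for every query, so $|P|\le2q$. A *gap* is a connected component of $\mathbb R\setminus P$, including the two infinite ones. At level $n$, split $P$ into *clusters* at all gaps longer than $10r_n$.

If the support of $\psi_\alpha$ contains no queried pair, then $\alpha$ contributes zero. Otherwise assign $\alpha\in\mathcal K_n$ to the level-$n$ cluster containing the clock value of such a query. A cluster of diameter $d$ receives at most $d/r_n+4$ indices.

Fix a cluster. Let $l^+\ge n$ be the largest level for which both bordering gaps are longer than $10r_{l^+}$. Define
$$\mu_n(d)=\min_{l\le n}4^{l-n}(1+d/r_l).$$
We claim that the indices assigned to the cluster contribute at most
$$C\big(\mu_n(d)+4^{n-l^+}\big).\tag{13}$$
If $d>r_n$, this follows from $\mu_n(d)\ge d/r_n$, since each index contributes at most 1.

Suppose $d\le r_n$, and let $l^-$ be the smallest level with $d\le r_{l^-}$. For $l<l^-$ we have $d/r_l\ge4^{l^--1-l}$, so $\mu_n(d)\ge4^{l^--1-n}$. Take an assigned index $(n,k)$ and a point $p$ of the cluster. Write
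$$B(s/r_n-k)=B(p/r_n-k)+\big[B(s/r_n-k)-B(p/r_n-k)\big].$$
Use (9) to expand the constant at level $l^+$ and the bracket at level $l^-$. In each expansion, keep only the splines whose support meets the convex hull of the cluster. There are at most five in each, and their indices lie in $\mathcal B$. Their coefficients are at most 1 and $4r_{l^-}/r_n$ in absolute value, respectively.

The corresponding combination of the $\psi_\beta$ agrees with $\psi_{n,k}$ near every query, as three cases show:

- If $s$ and $s+\rho$ both lie in the cluster, then $\rho\le d\le r_{l^-}$. All cutoffs equal 1 nearby, and the expansions are exact there.
- If only $s$ lies in the cluster, then $\rho>10r_{l^+}$, and all cutoffs vanish nearby.
- If $s$ is outside the cluster, it is more than $10r_{l^+}$ away, and all the splines involved vanish nearby.

Multiply by $\sigma_n$ and rewrite the identity in terms of the $\phi_\beta^n$. By (7), the coefficients become at most
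$$2^{l^+-n}\frac{\sigma_n}{\sigma_{l^+}}\le2^{n-l^+}\qquad\text{and}\qquad4\cdot2^{n-l^-}\frac{\sigma_n/r_n}{\sigma_{l^-}/r_{l^-}}\le4\cdot2^{l^--n}.$$
This proves (13).

It remains to sum (13) over clusters and levels. Charge $4^{n-l^+}$ to the shorter bordering gap. That gap determines $l^+$ and borders at most two clusters per level, so its total charge is $O(1)$.

The function $\mu_n$ is concave and nonnegative, hence subadditive. So $\mu_n(d)$ is at most $\mu_n(0)=4^{1-n}$ plus the sum of $\mu_n(g)$ over the lengths $g$ of the gaps inside the cluster. The terms $4^{1-n}$ total $O(|P|)$. If $l$ is the first level with $g\le10r_l$, that gap lies inside a cluster exactly for $n\ge l$, and then $\mu_n(g)\le11\cdot4^{l-n}$. Each gap again receives $O(1)$. There are $|P|+1$ gaps, which completes the proof. ∎

Group the queries into at most $4RQ$ *batches* by round and local step, and regard the output as one further batch. Each batch is determined by the random seed and the answers to earlier batches.

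A point *hits* the token $u_t$ if $\|y_t-u_t\|\le1/2$. It hits the key $\theta_\alpha$, with $\alpha\in\mathcal K_n$, if $\|x_n\|\le3a_n$ and $\langle x_n,\theta_\alpha\rangle\ge a_n/8$. For $\alpha\in\mathcal K_n$ put
$$\gamma_n=\frac{a_n}{\tau\sigma_n},\qquad J_\alpha=\gamma_n^2\sum_i\|\Pi_{i,n}e_\alpha\|^2.$$

**Lemma B.5.** With probability tending to 1 as $m\to\infty$, uniformly over algorithms with the given query budget:

(a) for each $t$, the first batch that hits $u_t$, if any, is preceded by a query with $\pi_t>0$;

(b) every key $\theta_\alpha$ hit by a query has $J_\alpha>1/2304$.

*Proof.* We use the standard spherical cap bound $\mathbb P(\langle z,\theta\rangle\ge\eta\|z\|)\le e^{-m\eta^2/2}$ for fixed $z\ne0$ and a uniform unit vector $\theta$.

(a) Modify $V$ by setting $\lambda_t\equiv0$ and deleting the term $\pi_te^{-\|y_t-u_t\|^2}$. The modified run is independent of $u_t$, so each of its points hits $u_t$ with probability at most $e^{-m/8}$. At a query that misses $u_t$ and has $\pi_t=0$, the true and modified answers agree. Here we use that the gradient of the nonnegative function $\pi_t$ vanishes at its zeros. So (a) can fail only if the modified run hits $u_t$. A union bound applies.

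(b) Fix $\alpha\in\mathcal K_n$, and delete from each $W_t$ the summand involving $\theta_\alpha$. The true and modified runs make the same queries up to and including the first hit of $\theta_\alpha$. We analyze the modified run, conditioned on all randomness except $\theta:=\theta_\alpha$ and the matrices $Z_{i,n}$, $i\in[N]$.

Orthonormalize each client's measurement vectors in order, discarding dependent ones. Since $a_n\psi_\alpha=\tau\gamma_n\phi_\alpha^n$, the answers are functions of the observations
$$O_j=Z_{i_j,n}v_j+\gamma_n\langle v_j,e_\alpha\rangle\theta.$$
Here $i_j$ and the unit vector $v_j$ are determined by earlier observations, and $v_j$ is orthogonal to the earlier vectors of client $i_j$. Given $\theta$ and the past, $O_j$ is therefore Gaussian with covariance $I_m/m$ and mean $\mu_j=\gamma_n\langle v_j,e_\alpha\rangle\theta$.

Fix a query number and consider the observations before that query. Let $\mathbb P_\theta$ be their law, and let $\mathbb P_0$ be their law when $\theta$ is replaced by 0. With $J=\gamma_n^2\sum_j\langle v_j,e_\alpha\rangle^2$, the likelihood ratio is
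$$\mathcal L=\exp\Big(m\sum_j\langle\mu_j,O_j\rangle-\frac{mJ}2\Big).$$
Successive conditioning gives $\mathbb E_0[\mathcal L^2e^{-mJ}]=1$.

Let $E_\theta$ be the event that the fixed query hits $\theta$ and $J\le1/2304$. By Cauchy–Schwarz,
$$\mathbb P_\theta(E_\theta)^2\le e^{m/2304}\,\mathbb P_0(E_\theta).$$
Under $\mathbb P_0$ the query does not depend on $\theta$. By the cap bound with $\eta=1/24$, the average of $\mathbb P_0(E_\theta)$ over $\theta$ is at most $e^{-m/1152}$. The average of $\mathbb P_\theta(E_\theta)$ is thus at most $e^{-m/4608}$. Take a union bound over keys and query numbers, and note that $J_\alpha$ can only increase during a run. ∎

#### Conclusion of the proof

Let $g=4\epsilon/\epsilon_0$, $\ell=C_1g/L$ and $T=\lfloor\Delta/(7g\ell)\rfloor=\Theta(L\Delta/\epsilon^2)$. Give the algorithm the functions $g\ell f_i(\cdot/\ell)$. On $\mathcal E$, Lemma B.2 shows that their average is $L$-smooth with gap at most $\Delta$. Since $\ell\ge\epsilon/L$, each client's variation over distance $r$ is at most
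$$Cg\tau\,w(r/\ell)\le(4C\tau/\epsilon_0)\,\omega(r)\le\omega(r)$$
for a small absolute $\tau$. So the instance is admissible.

For large $m$, there is positive probability that $\mathcal E$ holds, the run succeeds, and both conclusions of Lemma B.5 hold. Fix such an outcome. By Lemma B.3, the output hits $u_T$.

Let $\iota_t$ be the first batch that hits some token $u_{t'}$ with $t'\ge t$. By (a), an earlier query has $\pi_{t'}>0$. At that query $\lambda_{t''}=0$ for all $t''\ge t$. The definition of $\pi_{t'}$ then forces $t'=t$, $\lambda_{t-1}>0$ and $W_t>1/2$. Hence $2\le\iota_1<\dots<\iota_T$, and so
$$4RQ\ge T.$$

Now let $\omega\not\equiv0$. For each $t$ some query has $W_t>1/2$, so the keys $\theta_{\alpha(n,t)}$ that are hit have total weight $\sum a_n^2>1/2$. Sum over $t$, and use (b), the identity $a_n^2r_n\gamma_n^2=(\tau\Sigma)^{-2}$, and Lemma B.4:
$$\frac T2\le\sum_n\sum_{\alpha\in\mathcal K_n\text{ hit}}a_n^2r_n\le\frac{2304}{\tau^2\Sigma^2}\sum_i\sum_n\sum_{\alpha\in\mathcal K_n}\|\Pi_{i,n}e_\alpha\|^2\le\frac{C\,RSQ}{\tau^2\Sigma^2}.$$
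By (7), $RSQ\ge cT\mathcal I^2$. Combining the two bounds with Lemma A.2 proves the theorem. ∎

### B.3 Proof of Theorem 4.4

We use the function of Carmon et al. (2020), with $x_0=1$:
$$F(x)=\sum_{t=1}^T\big[\Psi(-x_{t-1})\Phi(-x_t)-\Psi(x_{t-1})\Phi(x_t)\big].$$
Here $\Psi(a)=\mathbf 1\{a>\frac12\}\exp(1-(2a-1)^{-2})$ and $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-v^2/2}dv$. By Lemma 2 of Arjevani et al. (2023), $F$ is 152-smooth, $F(0)-\inf F\le12T$, and $\|\nabla F(x)\|>1$ whenever $x_T=0$. It satisfies the hypothesis of Lemma A.3 with $\varphi(a)=-\sqrt e\,(\Psi(a)+\Psi(-a))$.

Let $t_*$ attain $\mathcal I_\infty$, and set
$$g=4\epsilon,\qquad\rho=\frac{152gt_*}L,\qquad T=\Big\lfloor\frac\Delta{12g\rho}\Big\rfloor,\qquad n=\Big\lfloor\frac{w(t_*)^2}{16C_0^2}\Big\rfloor.$$
If $\mathcal I_\infty\ge4C_0$, then $1\le n\le N/2$ and $C_0g\sqrt n\le\epsilon w(t_*)\le\omega(\rho)$. For $T\ge1$, the instance of Lemma A.3 is admissible and success requires $x_T\ne0$. Hence $4RS>nT/16\ge c\,\mathcal I_\infty^2L\Delta/\epsilon^2$. For $T=0$, we have $\mathcal I_\infty^2L\Delta/\epsilon^2\le Cw(t_*)^2\le CN$. In both cases Lemma A.2 completes the lower bound.

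Finally, integrating $w(t)\le\min\{\mathcal I_\infty\sqrt t,\sqrt N\}$ gives $\mathcal I\le\mathcal I_\infty(2+\log(N/\mathcal I_\infty^2))\le\mathcal I_\infty(2+\log N)$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

For an input $(p,g)$, let $F(x)=f(x)+\langle g-\nabla f(p),x\rangle$. This function is convex and $L$-smooth, and $\nabla F(p)=g$. Call a procedure *$(\lambda,\eta)$-valid* if, for all $p$, $g$ and $u$, its output $(y,v)$ satisfies
$$\mathbb E\Big[F(y)+\langle v,u-p\rangle+\lambda\|v\|^2+\frac{\|y-p\|^2}{128\lambda}\Big]\le F(u)+\eta.\tag{14}$$
For $\mathrm{Step}_\lambda$, the left side is at most $F(p)+\langle g,u-p\rangle+\lambda(2L\lambda-\frac{31}{32})\|g\|^2$. So $\mathrm{Step}_\lambda$ is $(\lambda,0)$-valid when $\lambda\le1/(4L)$.

**Lemma C.1.** Let $\mathcal P$ be $(\lambda,\eta)$-valid, let $M\ge64$, and put $\Lambda=\lambda A_M/4$. Suppose that $\mathrm{Diff}_b(x,p)$ always has variance at most $\sigma^2(\rho^2+\|x-p\|^2)$, where $\Lambda^2\sigma^2\le2^{-15}M$. Then $\mathrm{Acc}[\mathcal P,\lambda,M,b]$ is $\big(\Lambda,\ M\eta+\frac{\rho^2}{64\Lambda}\big)$-valid.

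*Proof.* Translate so that $p=0$. Put
$$e_k=g_k-\nabla F(x_k),\qquad d_k=y_k-x_k,\qquad u_k=\frac{A_{k-1}y_{k-1}+ku}{A_k}.$$
The function associated with the $k$-th call of $\mathcal P$ is $F+\langle e_k,\cdot\rangle$. Both $x_k$ and $u_k$ are fixed before the $k$-th cohort is drawn, so
$$\mathbb E\langle e_k,y_k-u_k\rangle=\mathbb E\langle e_k,d_k\rangle\ge-\mathbb E\Big[\frac{\|d_k\|^2}{256\lambda}+64\lambda\|e_k\|^2\Big].$$
Apply (14) to that call with comparison point $u_k$, multiply by $A_k$, and use convexity of $F$:
$$\mathbb E\Big[A_kF(y_k)-A_{k-1}F(y_{k-1})+k\langle v_k,u-z_k\rangle+\lambda A_k\|v_k\|^2+\frac{A_k\|d_k\|^2}{256\lambda}\Big]\le kF(u)+A_k\big(\eta+64\lambda\,\mathbb E\|e_k\|^2\big).$$

Let $\beta_k=\lambda(1-\frac k{2M})$, so that $z_k=-\beta_ks_{k-1}$. Since $\lambda A_k\ge\beta_kk^2/2$,
$$\sum_k\big[\lambda A_k\|v_k\|^2-k\langle v_k,z_k\rangle\big]\ge\sum_k\frac{\beta_k}2\big(\|s_k\|^2-\|s_{k-1}\|^2\big)\ge\frac\lambda4\|s_M\|^2+\frac1{4M\lambda}\sum_k\|z_k\|^2.$$
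Put $U=\frac1M\sum_k(\|z_k\|^2+A_k\|d_k\|^2)$. Summing over $k$ and using $M\ge64$ gives
$$\mathbb E\Big[A_MF(y_M)+\langle s_M,u\rangle+\frac\lambda4\|s_M\|^2+\frac U{4\lambda}\Big]\le A_MF(u)+\sum_kA_k\big(\eta+64\lambda\sigma^2(\rho^2+\mathbb E\|x_k\|^2)\big).\tag{15}$$

We have $A_ky_k=\sum_{t\le k}(tz_t+A_td_t)$, and $A_kx_k$ is the same sum without $A_kd_k$. Since $\sum_{t\le k}(t^2+A_t)\le2kA_k$, Cauchy–Schwarz bounds both $A_k\|x_k\|^2$ and $A_k\|y_k\|^2$ by $2kMU$. Therefore
$$\sum_kA_k\|x_k\|^2\le2MA_MU,\qquad\|y_M\|^2\le4U.$$

The hypothesis on $\sigma$ implies $\lambda^2\sigma^2MA_M\le2^{-10}$. So the terms with $\|x_k\|^2$ in (15) total at most $\mathbb EU/(8\lambda)$. The remaining $U/(8\lambda)$ on the left is at least $\|y_M\|^2/(32\lambda)$. Divide by $A_M$, and use $\sum_kA_k\le MA_M$ and $64M\lambda\sigma^2\le1/(64\Lambda)$. This gives (14) with the stated parameters. ∎

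*Proof of Theorem 5.1.* If $T_\omega>T_L$, Nesterov's method uses $O(T_L)$ full gradients, which gives the bound.

Otherwise take the parameters (6) and $\rho=DT^{-3/2}$. We have $\omega(r)\le\omega(\rho)\max\{1,r/\rho\}$. By (2), the variance condition of Lemma C.1 holds for $b=S$ with $\sigma^2=\omega(\rho)^2/(S\rho^2)$. The inequality in (4) persists for $T\ge T_\omega$, so
$$\Lambda^2\sigma^2=\frac{9D^2\omega(\rho)^2}{\epsilon^2TS}\le\frac{9N}S\le2^{-15}M.$$
Also $\lambda\le1/(4L)$. Hence the inner procedure $\mathcal P$ is $(\Lambda,\frac{\rho^2}{64\Lambda})$-valid.

The outer loop uses exact differences. A second application of Lemma C.1, with zero variance parameters, shows that it is $(\Lambda',\frac{T\rho^2}{64\Lambda})$-valid with $\Lambda'\ge\Lambda T^2/8$. On its input we have $F=f$. Take $u=x^*$ in (14), and use $\langle v,x^*-x^0\rangle+\Lambda'\|v\|^2\ge-D^2/(4\Lambda')$. This gives
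$$\mathbb Ef(y)-f(x^*)\le\frac{2D^2}{\Lambda T^2}+\frac{D^2}{64\Lambda T^2}\le\epsilon.$$
The number of rounds is at most $(T+1)\lceil N/S\rceil+TM=O(T_\omega N/S+T_L)$. ∎

### C.2 Proof of Theorem 5.2

For an integer $1\le T\le\sqrt{LD^2/(40\epsilon)}$, let $x_0=T$ and
$$F(x)=\sum_{t=1}^T\sqrt{1+(x_{t-1}-x_t)^2}.$$
This function is convex and 4-smooth, and its minimizer $(T,\dots,T)$ has norm $T^{3/2}$. If $x_T=0$, Jensen's inequality gives $F(x)-\min F\ge(\sqrt2-1)T$. The hypothesis of Lemma A.3 holds with $\varphi(a)=-a/\sqrt{1+a^2}$.

Take $\rho=DT^{-3/2}$ and $g=10\epsilon\sqrt T/D$. Then $f=g\rho F(\cdot/\rho)$ is $L$-smooth, its minimizer has norm $D$, and its error exceeds $4\epsilon$ whenever $x_T=0$.

First give $f$ to every client, with the largest allowed $T$. A round reveals at most $Q$ new coordinates, so $4RQ\ge T\ge cT_L$.

Next choose
$$T=\Big\lfloor\min\Big\{\frac{T_\omega-1}{100C_0^2},\sqrt{\frac{LD^2}{40\epsilon}}\Big\}\Big\rfloor.$$
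If $T=0$, then $\min\{T_\omega,T_L\}=O(1)$ and Lemma A.2 suffices. Otherwise, monotonicity of $\omega$ and minimality of $T_\omega$ give
$$\omega(\rho)\ge\omega\big(D(T_\omega-1)^{-3/2}\big)>\frac\epsilon D\sqrt{N(T_\omega-1)}\ge C_0g\sqrt N.$$
Lemma A.3 with $n=\lfloor N/2\rfloor$ yields $4RS>nT/16\ge cN\min\{T_\omega,T_L\}$. The two bounds together prove the theorem. ∎
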